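# Minimax Projected Error of Instrumental Variable Regression with a Large Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric instrumental variable regression in the model of Kato et al. (2022), where the first stage is specified only through the ratio $p(y,x|z)/p(y,x)$. Their analysis treats the bound $B$ on this ratio as a constant. We determine its statistical cost. Assume that outcomes and structural functions are bounded, and that the structural function and the ratio lie in finite classes with log-cardinalities at most $\ell_F\le B$ and $\ell_R$. In the worst case over such classes, the minimax projected mean squared error from $n$ observations is, up to universal constants,
$$\min\Big\{1,\ \frac{\ell_R}{n}+\frac{\sqrt{B\ell_F}}{n}+\frac{B\ell_R}{n^2}\Big\}.$$
The original importance weighting objective can have error of order $\min\{1,B/n\}$, even with the exact ratio and two candidate functions. Under the same assumptions, we also find the minimax rate when $N\ge n$ further records contain outcome and treatment but no instrument. It tends to zero exactly when $n\gg\ell_F+\ell_R$ and $nN\gg B(\ell_F+\ell_R)$.

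## 1 Introduction

Suppose that a retailer wants to know how prices affect sales. Unobserved demand moves both, so the retailer uses supplier costs as an instrumental variable (IV). There are many prices and many costs, and the costs were recorded for only a small part of the sales history. How many complete records are needed, and are the others of any use?

Nonparametric IV (NPIV) regression formalizes this task as solving $\mathbb E[Y-f(X)|Z]=0$ (Newey and Powell, 2003; Ai and Chen, 2003). Kato et al. (2022) approximate the conditional expectation by reweighting the marginal sample of $(Y,X)$ with an estimate of $r^*=p(y,x|z)/p(y,x)$. This requires no model for either density. They bound the projected mean squared error (MSE) at a rate of $n^{-1/2}$ at best, treating an upper bound $B$ on the ratio as a constant.

However, the method is intended for high-dimensional problems, where $B$ can be very large. The mutual information between $(Y,X)$ and $Z$ is $\mathbb E\log r^*\le\log B$. With $d$ independent and equally informative coordinates, $B$ is therefore exponential in $d$, and it can far exceed the sample size.

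We work with bounded outcomes and finite hypothesis classes, and make three contributions: (i) we give an importance weighting estimator that can also use records without an instrument, and bound its projected MSE; (ii) we prove a matching lower bound for all estimators, in the worst case over the classes, when the structural class has log-cardinality at most $B$; (iii) we show that the original objective can need order $B$ observations where order $\sqrt B$ suffice.

## 2 Setup and notation

Let $W=(Y,X)$ and $Z$ have joint law $\mu$ and unknown marginals $P$ and $Q$. We assume that $r^*(w|z)=\mathrm d\mu/\mathrm d(P\otimes Q)$ exists. We observe $n$ *paired* draws of $(W,Z)$ and $N\ge n$ *unpaired* draws of $W$, all independent. The projected MSE is
$$\mathcal L(f)=\mathbb E\big[(\mathbb E[Y-f(X)|Z])^2\big].$$

**Assumption 1.** We have $|Y|\le1$. The class $\mathcal F$ consists of at most $e^{\ell_F}$ functions with values in $[-1,1]$. The class $\mathcal R$ consists of at most $e^{\ell_R}$ functions with values in $[0,B]$. Here $\ell_F,\ell_R\ge1$ and $B\ge2$.

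**Assumption 2.** We have $r^*\in\mathcal R$, and some $f^*\in\mathcal F$ satisfies $\mathbb E[Y-f^*(X)|Z]=0$.

Members of $\mathcal R$ other than $r^*$ need not be normalized. Our rate is
$$\Psi=\min\Big\{1,\ \frac{\ell_F+\ell_R}{n}+\frac{B\ell_R}{nN}+\sqrt{\frac{\ell_F}{\Pi}}\Big\},\qquad
\Pi=\begin{cases}N^2/B,&B\le n,\\ nN^2/B^2,&n\le B\le N,\\ nN/B,&B\ge N.\end{cases}$$
To interpret $\Pi$, suppose that $Z$ identifies one of $B$ equally likely groups. Then $\Pi$ is the order of the expected number of pairs of records that share a group whose instrument value has been observed.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$. The letters $c,C$ denote positive universal constants.

## 3 Preliminaries and literature review

### 3.1 NPIV by importance weighting

Kato et al. (2022) fit $\hat r$ by least squares and then minimize
$$\frac1n\sum_{j=1}^n\Big(\frac1n\sum_{i=1}^n(Y_i-f(X_i))\,\hat r(W_i|Z_j)\Big)^2.\tag{1}$$
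Accurate importance sampling at a single $z$ can require order $B$ draws (Chatterjee and Diaconis, 2018). Our results show that NPIV regression does not need this pointwise accuracy.

### 3.2 Related approaches

**Other models of the first stage.** Dikkala et al. (2020) obtain fast rates from a critic class that approximates the conditional means of the residuals. Li et al. (2024) use a class containing the conditional density. Both objects depend on $P$, so a small ratio class does not supply either class. Ghassami et al. (2025) bound the projected MSE in terms of the estimation error of the conditional expectation operator. Sun et al. (2025) and Meunier et al. (2025) learn features from the ratio of $(X,Z)$. To our knowledge, the minimax dependence of the projected MSE on $B$ has not been determined in this literature.

**Many weak instruments.** The closest precedent is linear IV regression with $K$ instruments. There, two-stage least squares needs a concentration parameter larger than $K$, while the threshold for any method is $\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). We borrow the remedy of multiplying independent estimates from jackknife IV (Angrist et al., 1999) and its nonparametric version for discrete instruments (Bibaut et al., 2024). In our setting the instrument is arbitrary, and which records are comparable must itself be learned.

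**Unpaired data and collisions.** Schur et al. (2026) study records that contain the instrument but only one of $X$ and $Y$. Our unpaired records lack the instrument. Our lower bounds use random signs as in uniformity testing (Paninski, 2008), and a birthday argument related to that of McAllester and Stratos (2020).

## 4 Proposed method: NPIV by discounted importance weighting

For convenience, this section uses $3n$ paired and $2N$ unpaired draws. We split them into two *reference folds* of $N$ unpaired draws, two *validation folds* of $n$ pairs, and a *final fold* of $n$ pairs.

### 4.1 Discounted weights

Let $W_1,\dots,W_N$ be a reference fold and put $\Lambda=8\max\{1,B/N\}$. For $r\in\mathcal R$ and a function $k(w,z)$, define
$$a_i^r(z)=\prod_{l<i}\Big(1-\frac{r(W_l|z)}{\Lambda N}\Big),\qquad A_rk(z)=\frac1N\sum_{i=1}^Na_i^r(z)k(W_i,z),\qquad s_r=A_r1.$$
These weights come from rejection sampling. If we scan the fold and accept $W_i$ with probability $r(W_i|z)/(\Lambda N)$, then $a_i^r(z)$ is the probability that nothing is accepted before $i$. Telescoping gives $A_rr=\Lambda(1-a^r_{N+1})$, and hence
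$$0\le A_rr\le\Lambda,\qquad 0\le1-s_r\le A_rr/\Lambda.\tag{2}$$
Thus even a badly normalized candidate has bounded total weight.

### 4.2 Conditional density ratio estimation

We select the ratio by pairwise tests with bounded scores, in the tradition of Baraud et al. (2017). Put $\phi=\phi_{r,r'}=(r-r')/(r+r')$, with $0/0=0$. On a validation fold $(\tilde W_j,\tilde Z_j)_{j\le n}$, compute
$$T(r,r')=\frac1n\sum_{j=1}^n\Big\{A_r\big[r(\phi-\phi^2/5)\big](\tilde Z_j)-s_r(\tilde Z_j)\,(\phi+\phi^2/5)(\tilde W_j,\tilde Z_j)\Big\}.$$
Let $\hat r$ minimize $\max_{r'\in\mathcal R}T(r,r')$ over $r\in\mathcal R$.

### 4.3 NPIV regression

Put $\rho_f(w)=(y-f(x))/2$ and $g_f=A_{\hat r}[\hat r\rho_f]$, using the same reference fold that selected $\hat r$. The other reference and validation folds give an independent copy $g'_f$. On the final fold $(\bar W_j,\bar Z_j)_{j\le n}$, let $\hat f$ minimize over $\mathcal F$
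$$\widehat{\mathcal L}(f)=\begin{cases}\dfrac1n\sum_jg_f(\bar Z_j)\,\rho_f(\bar W_j),&B\ge N,\\[2mm] \dfrac1n\sum_jg_f(\bar Z_j)\,g'_f(\bar Z_j),&B<N.\end{cases}$$
Both versions replace the square in (1) by a product of conditionally independent factors. When $B\ge N$, an observed residual can be less noisy than an importance-weighted average, so we use it as the second factor.

## 5 Estimation error analysis

The upper bound needs only the following relaxation of Assumption 2. All proofs are in Appendix A.

**Assumption 3.** Some $r^\circ\in\mathcal R$ satisfies $r^\circ\le r^*$. We write $\gamma=\iint(r^*-r^\circ)\,\mathrm dP\,\mathrm dQ$.

### 5.1 Error of the conditional density ratio

We measure the first-stage error on the reference fold, through $H=A_{\hat r}[(\hat r+r^\circ)\phi_{\hat r,r^\circ}^2]$.

**Lemma 1.** Under Assumptions 1 and 3, with probability at least $1-\delta$,
$$\int H\,\mathrm dQ\le C\Big\{\gamma+\Lambda\,\frac{\ell_R+\log(1/\delta)}n\Big\}.$$

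### 5.2 Projected MSE of the structural function

**Theorem 1.** Under Assumptions 1 and 3, with probability at least $1-\delta$, the estimator of Section 4 satisfies
$$\mathcal L(\hat f)\le7\min_{f\in\mathcal F}\mathcal L(f)+C(\gamma+\Psi_\delta),$$
where $\Psi_\delta$ is $\Psi$ with $\log(1/\delta)$ added to both $\ell_F$ and $\ell_R$.

The theorem also covers infinite classes that contain $f^*$ and $r^*$. Take sup-norm nets of radius $1/n$ inside them, and replace each ratio $r$ in the net by $(r-1/n)_+$. Then $\gamma\le2/n$ and $\min_f\mathcal L(f)\le n^{-2}$, and $\ell_F,\ell_R$ become log covering numbers.

### 5.3 Minimax lower bound

Define
$$\mathfrak M=\sup_{\mathcal F,\mathcal R}\ \inf_{\hat f}\ \sup_\mu\ \mathbb E\,\mathcal L(\hat f).$$
The suprema range over sample spaces, classes and laws satisfying Assumptions 1 and 2. The infimum is over all estimators, which may be unbounded and may lie outside $\mathcal F$.

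**Theorem 2.** If $N\ge n\ge1$, $B\ge2$, $\ell_R\ge1$ and $1\le\ell_F\le B$, then
$$c\Psi\le\mathfrak M\le C\Psi.$$
Without unpaired draws, the same bounds hold with $N=n$ in $\Psi$, that is,
$$\mathfrak M\asymp\min\Big\{1,\ \frac{\ell_R}{n}+\frac{\sqrt{B\ell_F}}{n}+\frac{B\ell_R}{n^2}\Big\}.$$
The lower bounds use only laws under which the moment restriction has a unique solution.

We draw three conclusions within this range of parameters.

(i) The two classes enter differently. Without unpaired data, treating $(f,r)$ as a single parameter would suggest a term $\sqrt{B\ell_R}/n$. The true term is its square.

(ii) Confounded records can substitute for instrumented ones. With $\ell=\ell_F+\ell_R$, the risk tends to zero if and only if $n/\ell\to\infty$ and $nN/(B\ell)\to\infty$. This follows because $\Pi\ge n$ when $B\le N$, and $\Pi=nN/B$ otherwise.

(iii) The cost of $B$ comes from not knowing the marginal law of $(Y,X)$. Once $N\ge nB$, the rate is $\min\{1,\ell/n\}$.

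### 5.4 Suboptimality of the squared objective

**Proposition 1.** For every $n\ge1$ and $B\ge2$, there is an instance of Assumptions 1 and 2 with $|\mathcal F|=2$ and $\mathcal R=\{r^*\}$ in which every minimizer $\tilde f$ of (1) satisfies $\mathbb E\,\mathcal L(\tilde f)\ge c\min\{1,B/n\}$.

For $n\le B\ll n^2$, the error of (1) on these instances stays bounded away from zero. The error of the proposed estimator is $O(\sqrt B/n)$.

## 6 Conclusion

For bounded outcomes and finite classes with $\ell_F\le B$, we determined the worst-case minimax projected MSE in the density ratio model, with and without unpaired data. With classes of fixed size, importance weighting can be made to tolerate any $B=o(n^2)$ from $n$ paired draws, and no method tolerates more.

The lower bounds use specially constructed discrete laws, so particular classes may admit faster rates. We do not claim optimality for $\ell_F>B$, computational efficiency, or a rate for the unprojected MSE.

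## References

- Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica*.
- Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics*.
- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*.
- Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
- Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. *Econometrica*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
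- Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*.
- Ghassami, A., Robins, J. and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.
- Kato, M., Imaizumi, M., McAlinn, K., Kakehi, H. and Yasui, S. (2022). Learning causal models from conditional moment restrictions by importance weighting. *ICLR*. arXiv:2108.01312.
- Li, Z., Lan, H., Syrgkanis, V., Wang, M. and Uehara, M. (2024). Regularized DeepIV with model selection. arXiv:2403.04236.
- McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Meunier, D., Moulin, A., Wornbard, J., Kostic, V. and Gretton, A. (2025). Demystifying spectral feature learning for instrumental variable regression. *NeurIPS*.
- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*.
- Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*.
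- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.
- Sun, H., Moulin, A., Ren, T., Gretton, A. and Dai, B. (2025). Spectral representation for causal estimation with hidden confounders. *AISTATS*.

## Appendix A: Proofs in Section 5

### A.1 Mathematical tools

We use a standard form of Freedman's (1975) inequality.

**Lemma 2.** Let $(\xi_i)$ be adapted, $|\xi_i|\le b$ and $0<\lambda\le1/b$. With probability at least $1-2e^{-t}$, for all $k$,
$$\Big|\sum_{i\le k}(\xi_i-\mathbb E_{i-1}\xi_i)\Big|\le\lambda\sum_{i\le k}\mathbb E_{i-1}\xi_i^2+\frac t\lambda.$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, both processes $\exp\sum_{i\le k}\{\pm\lambda(\xi_i-\mathbb E_{i-1}\xi_i)-\lambda^2\mathbb E_{i-1}\xi_i^2\}$ are supermartingales. Apply Ville's inequality. ∎

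Write $\alpha_r(k)=\int A_rk\,\mathrm dQ$ and $\nu_r(k)=\iint s_rk\,\mathrm dP\,\mathrm dQ$. Since $r^\circ\le r^*$, we have $\int r^\circ\mathrm dP\le1$ and $\int r^\circ\mathrm dQ\le1$ almost everywhere.

**Lemma 3.** Fix $r\in\mathcal R$, a function with $|\psi(w,z)|\le b$, and $0<\lambda\le1/b$. With probability at least $1-2e^{-t}$,
$$|\alpha_r(r^\circ\psi)-\nu_r(r^\circ\psi)|\le\lambda\nu_r(r^\circ\psi^2)+\frac t{\lambda N}.$$

*Proof.* Apply Lemma 2 to $\xi_i=\int a_i^r(z)r^\circ(W_i|z)\psi(W_i,z)\,\mathrm dQ(z)$. The weight $a_i^r$ is predictable and $|\xi_i|\le b$. By Cauchy–Schwarz, $\xi_i^2\le\int a_i^r(z)r^\circ(W_i|z)\psi^2(W_i,z)\,\mathrm dQ(z)$. ∎

### A.2 Proof of Lemma 1

Take $t=2\ell_R+\log(6/\delta)$ and $\varepsilon=\gamma+\Lambda t/n$. We use three deviation bounds for each $(r,r')$, so all of them hold with probability at least $1-\delta$.

Given the reference fold, the summands of $T(r,r')$ are independent and bounded by $4\Lambda$. By (2) and Cauchy–Schwarz, their second moment is at most $8\Lambda\{\alpha_r(r\phi^2)+\nu_r(r^*\phi^2)\}$. Apply Lemma 2 with $\lambda=1/(80\Lambda)$, and replace $r^*$ by $r^\circ$ at a cost of $2\gamma$. This gives
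$$T(r,r')\le\alpha_r\big(r(\phi-0.1\phi^2)\big)-\nu_r\big(r^\circ(\phi+0.1\phi^2)\big)+C\varepsilon,\tag{3}$$
$$T(r,r')\ge\alpha_r\big(r(\phi-0.3\phi^2)\big)-\nu_r\big(r^\circ(\phi+0.3\phi^2)\big)-C\varepsilon.\tag{4}$$

Next apply Lemma 3 with $\lambda=1/20$ to $\psi=\phi-0.1\phi^2$ and to $\psi=\phi+0.5\phi^2$. In both cases $\psi^2\le4\phi^2$, so
$$\alpha_r\big(r^\circ(\phi-0.1\phi^2)\big)\le\nu_r\big(r^\circ(\phi+0.1\phi^2)\big)+C\varepsilon,\tag{5}$$
$$\nu_r\big(r^\circ(\phi+0.3\phi^2)\big)\le\alpha_r\big(r^\circ(\phi+0.5\phi^2)\big)+C\varepsilon.\tag{6}$$

By (3) and (5), $\max_{r'}T(r^\circ,r')\le C\varepsilon$. The definition of $\hat r$ then gives $T(\hat r,r^\circ)\le C\varepsilon$. For $r'=r^\circ$ we have $(r-r^\circ)\phi=(r+r^\circ)\phi^2$. Hence (4) and (6) give $T(\hat r,r^\circ)\ge\frac12\int H\,\mathrm dQ-C\varepsilon$. ∎

### A.3 Proof of Theorem 1

For a sufficiently large universal constant $C_0$, put
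$$t=\ell_F+\log(C_0/\delta),\qquad\varepsilon=\gamma+\Lambda\,\frac{\ell_R+\log(1/\delta)}n+\frac tn.$$
We use Lemma 1 twice at level $\delta/4$, and a bounded number of deviation bounds for each $f$. All of them hold with probability at least $1-\delta$. Since $\mathcal L\le4$ on $\mathcal F$, we may assume $t\le\Pi$.

Fix $f$ and drop it from the notation. Let $m=\int r^*\rho\,\mathrm dP$, so that $\mathcal L(f)=4\|m\|^2$. Put
$$m^\circ=\int r^\circ\rho\,\mathrm dP,\qquad s=s_{r^\circ},\qquad g^\circ=A_{r^\circ}[r^\circ\rho],\qquad M=g^\circ-sm^\circ.$$
Then $g=sm+M+e$, where $e=g-g^\circ+s(m^\circ-m)$.

**Step (i): The noise $M$.** Let $u:\mathcal Z\to[0,1]$ and $v:\mathcal Z\to[-b,b]$ be independent of the reference fold. Lemma 3, with $\psi=u$ and $\psi=\rho v$, and (2) give
$$\int uA_{r^\circ}r^\circ\,\mathrm dQ\le2\int u\,\mathrm dQ+\frac tN,\qquad\int(1-s)u\,\mathrm dQ\le\frac14\int u\,\mathrm dQ+\frac tN,\tag{7}$$
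$$|\langle v,M\rangle|\le\lambda\|v\|^2+\frac t{\lambda N}\qquad\text{for fixed }0<\lambda\le1/b.\tag{8}$$
We also claim that
$$\int uM^2\,\mathrm dQ\le C\Big(\frac BN\int u\,\mathrm dQ+\frac{\Lambda t}N\Big).\tag{9}$$

To prove this, let $d_i=a_i^{r^\circ}\{r^\circ(W_i|\cdot)\rho(W_i)-m^\circ\}$ and $M_k=N^{-1}\sum_{i\le k}d_i$. Then $M_N=M$, and $|M_k|\le2\Lambda$ by (2). With $V_k=\int uM_k^2\,\mathrm dQ$ and $\xi_i=\int uM_{i-1}d_i\,\mathrm dQ$,
$$V_k=\frac2N\sum_{i\le k}\xi_i+\frac1{N^2}\sum_{i\le k}\int ud_i^2\,\mathrm dQ.$$
Since $d_i^2\le2Ba_i^{r^\circ}r^\circ(W_i|\cdot)+2$, (7) bounds the second term by $6(B/N)\int u\,\mathrm dQ+\Lambda t/N$.

Moreover, $\mathbb E_{i-1}\xi_i=0$ and $|\xi_i|\le4\Lambda$. By Cauchy–Schwarz,
$$\mathbb E_{i-1}\xi_i^2\le\mathbb E_{i-1}\Big(\int u|M_{i-1}|\,r^\circ(W_i|\cdot)\,\mathrm dQ\Big)^2\le V_{i-1}.$$
Lemma 2 with $\lambda=1/(4\Lambda)$ bounds the first term, for all $k$, by $\frac12\max_iV_i+8\Lambda t/N$. Maximizing over $k$ proves (9).

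**Step (ii): The remainder $e$.** Fix $z$, and write $\hat r_i,r_i^\circ$ for the two ratios at $(W_i,z)$. Run the two rejection samplers of Section 4.1 with common uniform variables. The probability that neither accepts before $i$ is some $\bar a_i\le\min\{a_i^{\hat r},a_i^{r^\circ}\}$. Their first accepted indices differ with probability at most $\Delta/\Lambda$, where
$$\Delta=\frac1N\sum_i\bar a_i|\hat r_i-r_i^\circ|.$$
Now $g/\Lambda$ and $g^\circ/\Lambda$ are the expected residuals at the first accepted draws, with zero counted if none is accepted. Hence $|g-g^\circ|\le2\Delta$.

Cauchy–Schwarz gives $\Delta^2\le H\cdot N^{-1}\sum_i\bar a_i(\hat r_i+r_i^\circ)$. The last factor is at most $2\Lambda$, and also at most $2A_{r^\circ}r^\circ+\Delta$. Therefore
$$\Delta^2\le2\Lambda H,\qquad\Delta\le H+\sqrt{2H\,A_{r^\circ}r^\circ}.$$
Also $|m^\circ-m|\le1$ and $\int|m^\circ-m|\,\mathrm dQ\le\gamma$. Lemma 1, Cauchy–Schwarz and (7) with $u=m^2$ now give
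$$\|e\|^2\le C\Lambda\varepsilon,\qquad|\langle e,m\rangle|\le\tfrac18\|m\|^2+C\varepsilon.\tag{10}$$

**Step (iii): The case $B\ge N$.** Use (7) with $u=m^2$, (8) with $v=m$ and $\lambda=1/8$, and (10). They give
$$\big|\langle g,m\rangle-\|m\|^2\big|\le\tfrac12\|m\|^2+C\varepsilon.$$
By (9) and (10), $\|g\|^2\le C(\|m\|^2+B/N+\Lambda\varepsilon)$.

Given the other folds, the summands of $\widehat{\mathcal L}(f)$ have mean $\langle g,m\rangle$, second moment at most $\|g\|^2$, and absolute value at most $\Lambda$. Apply Lemma 2 with $\lambda=c(N/B)\sqrt{t/\Pi}\le8c/\Lambda$. For small $c$, we obtain
$$\big|\widehat{\mathcal L}(f)-\|m\|^2\big|\le\tfrac34\|m\|^2+C\big(\varepsilon+\sqrt{t/\Pi}\big).\tag{11}$$

**Step (iv): The case $B<N$.** Here $\Lambda=8$. Write $g=v+M$ with $v=sm+e$, and use primes for the independent copy. We have $|g|\le8$, $|M|\le16$, $|v|\le24$ and $\|v\|^2\le2\|m\|^2+C\varepsilon$.

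Since $1-ss'\le(1-s)+(1-s')$, (7) and (10) give
$$\big|\langle v,v'\rangle-\|m\|^2\big|\le\tfrac9{16}\|m\|^2+C\varepsilon.$$
Each copy is independent of the other's reference fold. Thus (8) with $\lambda=1/32$ gives
$$|\langle v,M'\rangle|+|\langle v',M\rangle|\le\tfrac18\|m\|^2+C\varepsilon.$$
By (9), $\|M\|^2\le C(B+t)/N$. Hence (8) with $\lambda=\frac1{16}\sqrt{t/(B+t)}$ gives
$$|\langle M,M'\rangle|\le C(\sqrt{Bt}+t)/N.$$

Next apply (9) to $M'$ with $u=M^2/256$, which gives $\|MM'\|^2\le C(B^2/N^2+t/N)$. Since $gg'=MM'+vg'+Mv'$,
$$\|gg'\|^2\le C(\|m\|^2+\varepsilon+B^2/N^2).$$
Lemma 2 on the final fold, with $\lambda=c\min\{1,(N/B)\sqrt{t/n}\}$, yields
$$\big|\widehat{\mathcal L}(f)-\langle g,g'\rangle\big|\le\tfrac1{16}\|m\|^2+C\Big(\varepsilon+\frac BN\sqrt{\frac tn}\Big).$$
In this case $\sqrt{t/\Pi}=\max\{\sqrt{Bt}/N,\ (B/N)\sqrt{t/n}\}$. Adding the bounds gives (11) again.

**Step (v): Conclusion.** Inequality (11) holds for all $f\in\mathcal F$. Since $\hat f$ minimizes $\widehat{\mathcal L}$,
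$$\tfrac14\|m_{\hat f}\|^2\le\tfrac74\min_f\|m_f\|^2+C\big(\varepsilon+\sqrt{t/\Pi}\big).$$
Together with $\mathcal L(\hat f)\le4$, this proves the theorem. ∎

### A.4 Proof of Theorem 2

For the upper bound, apply Theorem 1 with $\gamma=0$ and fold sizes $\lfloor n/3\rfloor$ and $\lfloor N/2\rfloor$, and integrate the tail. Without unpaired data, split the pairs into five equal folds and discard the instrument in two of them. If $n$ is too small to split, the bound is trivial.

For the lower bound, it suffices to obtain each term of $\Psi$, truncated at one, from a separate construction.

**Step (i): Reduction to testing.** Let $S,D$ be independent uniform signs. For $\omega=\pm1$, put $h_\omega=(D+\omega S)/4$. In every construction, $Y$ is $S/2$ plus possibly a conditionally centered noise.

Suppose that, given $Z$, the pair $(S,D)$ has density $1+\theta\zeta h_\omega$ relative to the uniform law, where $\zeta$ is a $Z$-measurable uniform sign. For $f=\beta_0+\beta_1D$,
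$$\mathbb E[Y-f|Z]=-\beta_0+\theta\zeta(\omega/2-\beta_1)/4.$$
The unique solution is therefore $f^*=\omega D/2$, and
$$\mathcal L(f)\ge\frac{\theta^2}{64}\,\mathbf 1\{\operatorname{sign}\beta_1\ne\omega\}.\tag{12}$$
If both hypotheses on $\omega$ have $\chi^2$ divergence at most $1/4$ from a common law, their total variation distance is at most $1/2$. Every test then has average error at least $1/4$.

We use two parametrizations.

*Blocks.* Let $q=\lfloor\min\{\ell_F,B/2\}\rfloor\ge\ell_F/4$ and $X=(b,D)$, with $b$ uniform on $[q]$. The class $\mathcal F$ consists of the functions $\omega_bD/2$ for $\omega\in\{\pm1\}^q$, and $\omega$ is drawn uniformly. We apply (12) within each block.

*Coordinates.* Let $X=D$, $\mathcal F=\{\pm D/2\}$ and $\kappa=\lfloor e^{\ell_R}/2\rfloor$. A true index $k$ is uniform on $[2\kappa]$, and $\omega=\omega_k=(-1)^k$. Suppose that the likelihood ratios $L_k$ relative to a reference law are independent under that law, and that
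$$\log\mathbb EL_k^2\le\log(1+\kappa/4).\tag{13}$$
Then the mixtures over even $k$ and over odd $k$ both have $\chi^2$ divergence at most $1/4$ from the reference. The right side of (13) is at least $c\ell_R$.

**Step (ii): The term $\ell_F/n$.** Use blocks, with $Y=S/2$ and $p=\min\{1,q/(2n)\}$. With probability $1-p$, independently of $W$, set $Z=0$. Otherwise set $Z=(b,\omega_b,V)$, where $V$ is a sign with conditional mean $h_{\omega_b}$.

The ratio equals $1$ at $z=0$, and equals $q\mathbf 1\{b=b'\}(1+vh_{\omega'})\le B$ at $z=(b',\omega',v)$. Neither this function nor $P$ depends on $\omega$. With probability at least $1/2$, no instrument reveals block $b$, and the data are then independent of $\omega_b$. Applying (12) on $\{Z\ne0\}$ with $\theta=1$ gives risk at least $cp$.

**Step (iii): The term $\ell_R/n$.** Use coordinates, with $Y=S/2$ and $Z=(V_1,\dots,V_{2\kappa})$. The sign $V_k$ has conditional mean $\theta h_{\omega_k}$, and the other signs are independent and uniform. There are $2\kappa$ possible ratios, $1+\theta v_kh_{\omega_k}\le2$.

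Take the law with all signs uniform as the reference. Given all draws of $W$, the $L_k$ are independent and $\mathbb EL_k^2\le e^{n\theta^2}$. Thus (13) holds for $\theta^2=c\min\{1,\ell_R/n\}$, and (12) gives the term.

**Step (iv): Hiding the groups.** The remaining terms need laws under which most unpaired draws are uninformative. Let $U$ be uniform on $[K]$, with $K\le B/2$. Given $U=u$, generate finitely valued variables $(S,X,G,V)$ such that:

- the law of $(S,X)$ does not depend on the unknown parameters;
- the density ratio between $(S,X,G)$ and $V$ is a function $r^0(g,v)\le2$, the same for all $u$.

Let $\mathcal G$ be the range of $G$, and put $L=16N^2$ and $J_0=K|\mathcal G|L$. Choose a bijection $\pi:[K]\times\mathcal G\times[L]\to[J_0]$. For each draw, take an independent uniform index $I\in[L]$ and an independent uniform sign $\xi$, and set
$$J=\pi(U,G,I),\qquad Y=\frac S2+\frac{\xi J}{4J_0},\qquad Z=\big(V,\ \pi(U,\cdot,\cdot)\big).$$
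Thus $Y$ determines $S$ and a label $J$, while $Z$ contains the codebook of group $U$.

The ratio between $W$ and $Z$ is $Kr^0(g,v)\le B$ if the label occurs in the codebook and decodes to $g$, and it is zero otherwise. This function of $(w,z)$ does not depend on $\pi$. We draw $\pi$ uniformly as part of the prior.

Call a draw *visible* if its group contains a paired draw. The *reduced experiment* reveals $(U,S,X)$ for all draws, $V$ for paired draws, and $G$ for visible draws.

The real data can be simulated from this experiment, without knowing the parameters, up to total variation $1/16$. First generate the codebooks of the visible groups, the indices $I$ of the visible draws, and all signs $\xi$. The indices $I$ of the remaining draws are distinct except with probability at most $N^2/L=1/16$. When they are distinct, the remaining labels are a uniform sample without replacement from the labels outside these codebooks, whatever the values of $G$.

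Let $\mathcal B$ be the collection of all $(U,S,X)$, whose law is free of the parameters. It suffices to verify the $\chi^2$ condition of Step (i) in the reduced experiment, conditionally on $\mathcal B$, on an event of probability at least $1/2$. The testing error in the real experiment is then at least $1/8-1/16$. Below, $n_u$ is the number of visible draws in group $u$.

**Step (v): The term $\sqrt{\ell_F/\Pi}$.** Use blocks. Let $K$ be the largest multiple of $q$ not exceeding $B/2$, so that $K\ge B/4$. Assign $K/q$ groups to each block, and let $b$ be the block of $U$. Draw independent uniform signs $\sigma_u$.

Let $G$ be a sign with conditional mean $\theta\sigma_uh_{\omega_b}$, and put $V=G$. Then $r^0=2\cdot\mathbf 1\{g=v\}$, so the ratio is known. Step (i) applies with $\zeta=\sigma_UV$.

Given $\mathcal B$ and $\omega$, compare the visible signs $G$ in group $u$, averaged over $\sigma_u$, with uniform signs. With $\sigma,\sigma'$ independent uniform signs,
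$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\prod_{i\le n_u}(1+\theta^2\sigma\sigma'h_i^2)\le\sum_{j\ge0}\binom{n_u}{2j}\theta^{4j}\le\exp\Big\{\theta^4\binom{n_u}2\Big\}.$$
Here $h_i$ is the value of $h_{\omega_b}$ at the $i$th visible draw.

We count visible pairs in two ways:
$$\mathbb E\sum_un_u(n_u-1)\le\min\Big\{\frac{4N^2}K,\ \frac{4nN}K+\frac{nN^2}{K^2}\Big\}\le C\Pi.$$
The first bound counts all pairs in a common group. For the second, a visible pair either includes a paired draw or shares its group with a third, paired draw.

By symmetry and Markov's inequality, a given block contains at most $C\Pi/q$ visible pairs with probability at least $1/2$. Groups are independent given $\mathcal B$ and $\omega$, and the other blocks carry no information on $\omega_b$. The $\chi^2$ condition therefore holds for $\theta^4=c\min\{1,q/\Pi\}$. Averaging (12) over blocks gives the term.

**Step (vi): The term $B\ell_R/(nN)$.** By Step (iii), we may assume $B\ge N$. Use coordinates, with $K=\lfloor B/2\rfloor$ and $\theta\le1/16$. Let $G$ and $V$ be vectors of $2\kappa$ signs. Draw independent uniform signs $\sigma_{ul},\tau_{ul}$ for every group $u$ and coordinate $l$.

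Given $U=u$ and $(S,D)$, generate the pairs $(G_l,V_l)$ independently:

- At the true coordinate $k$, the sign $G_k$ has mean $\sigma_{uk}h_{\omega_k}$, and $V_k$ has conditional mean $\theta G_k$.
- At a decoy coordinate $l\ne k$, the signs $G_l$ and $V_l$ are independent, with means $\sigma_{ul}h_{\omega_l}+\sqrt\theta\,\tau_{ul}$ and $\sqrt\theta\,\tau_{ul}$.

Within a group, $V_k$ is uniform and the decoy signs $V_l$ are independent of everything else. Hence $r^0=1+\theta g_kv_k$, which gives $2\kappa$ possible ratios. Step (i) applies with $\zeta=\sigma_{Uk}V_k$.

Take the law in which every coordinate is a decoy as the reference. Given $\mathcal B$, and after averaging over $\sigma$ and $\tau$, the data are independent across groups and coordinates. We compare the true and decoy laws of one coordinate in a group with $j=n_u$ visible draws.

If $j=1$, the draw is paired and both laws equal $(1+\theta gv)/4$. A decoy thus imitates the true coordinate exactly unless a group is seen twice.

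If $j\ge2$, condition on $\sigma$, which cannot decrease the $\chi^2$ divergence. Take densities relative to the law in which the $G_i$ are independent with means $\sigma h_i$ and the observed $V_i$ are independent and uniform. The true and decoy densities are
$$p_1=\prod_{i\text{ paired}}(1+\theta g_iv_i),\qquad p_0=\mathbb E_\tau\prod_a(1+\sqrt\theta\,\tau x_a).$$
Here the $x_a$ are the at most $2j$ numbers $g_i/(1+g_i\sigma h_i)$ and $v_i$, so $|x_a|\le2$. The arithmetic–geometric mean inequality and $1+x\le e^x$ give
$$e^{-6\theta j}\le(1-4\theta)^j\le p_0\le\cosh(4\sqrt\theta\,j)\le e^{8\theta j^2}.$$
Also $e^{-2\theta j}\le p_1\le e^{\theta j}$. Therefore $1-9\theta j^2\le p_1/p_0\le e^{7\theta j}$.

A random variable with mean one and values in $[x,y]$ has variance at most $(1-x)(y-1)$. If $7\theta j\le1$, this gives $\chi^2\le126\theta^2j^3$. Otherwise $1+\chi^2\le e^{7\theta j}\le e^{49\theta^2j^2}$. Multiplying over groups, we obtain
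$$\log\mathbb E[L_k^2|\mathcal B]\le126\,\theta^2\Gamma,\qquad\Gamma=\sum_un_u^3\,\mathbf 1\{n_u\ge2\}.$$

The number of other draws in the group of a given paired draw is binomial, with mean at most $\lambda=8N/B\le8$. Since $j^3\le8(j-1)^3$ for $j\ge2$,
$$\mathbb E\Gamma\le8n(\lambda+3\lambda^2+\lambda^3)\le CnN/B.$$
By Markov's inequality, (13) holds conditionally on $\mathcal B$, with probability at least $1/2$, for $\theta^2=c\min\{1,B\ell_R/(nN)\}$. Inequality (12) gives the last term. ∎

### A.5 Proof of Proposition 1

Let $K=\lfloor B\rfloor$ and $\theta^2=1/\{100(1+n/K)\}$. Let $U$ be uniform on $[K]$, and let $D$ be an independent sign with mean $-2\theta$. Set $Z=U$, $X=(U,D)$ and $Y=D/2+\theta$. Then $r^*=K\mathbf 1\{u=z\}$. Take $\mathcal F=\{f^*,f_1\}$ with $f^*=0$ and $f_1=D/2$, so that $\mathcal L(f_1)=\theta^2$.

Let $n_u$ be the number of draws with $U_i=u$. Apart from the common factor $K^2/n^3$, objective (1) equals $\theta^2\sum_un_u^3$ at $f_1$, and at $f^*$ it equals
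$$\Sigma=\sum_un_u\Big(\sum_{i:U_i=u}Y_i\Big)^2.$$

Given the groups, the $Y_i$ are independent and centered, with $|Y_i|\le1$ and variance at least $1/8$. The fourth moment of the inner sum is at most $3n_u^2$. Hence $\Sigma$ has conditional mean at least $\frac18\sum_un_u^2$ and, by Minkowski's inequality, conditional $L^2$ norm at most $\sqrt3\sum_un_u^2$. The Paley–Zygmund inequality gives $\Sigma\ge\frac1{16}\sum_un_u^2$ with conditional probability at least $1/768$.

We always have $\sum_un_u^2\ge\max\{n,n^2/K\}\ge n(1+n/K)/2$. Also $\mathbb E\sum_un_u^3\le\frac32n(1+n/K)^2$. With probability at least $1/2$, therefore,
$$\theta^2\sum_un_u^3\le0.06\sum_un_u^2<\tfrac1{16}\sum_un_u^2.$$
Thus $f_1$ is the unique minimizer with probability at least $1/1536$, and the risk is at least $c\theta^2\ge c'\min\{1,B/n\}$. ∎
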